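# The spectral boundary of TASEP under exponentially weak perturbations: minimal Gershgorin sets and the removal of spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of the Totally Asymmetric Simple Exclusion Process (TASEP) has a spiky spectral boundary. Nakerst, Prosen and Haque attributed the robustness of the spikes to the cycle lengths of the transition graph. We establish limits to this robustness under exponentially weak, nonlocal perturbations. First, we multiply the rates out of each configuration by a random factor $1+O(e^{-\eta L})$ that depends on two collective variables. For every $\delta>0$ and small enough $\eta$, the convex hull of the spectrum is then, with high probability, within $\delta L$ of the convex hull of Varga's minimal Gershgorin set. This holds for periodic and open chains, and no change of the rates of this size can go further. Second, on a ring of any fixed density this is a displacement of order $L$: the largest imaginary part rises almost to its free-fermion value. Third, we add exponentially weak transitions on the ring that keep all cycle lengths divisible by $L$. Outside an arbitrarily small macroscopic neighborhood of the origin, the resulting spectral boundary follows a smooth convex curve and has no spikes.

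## I. Introduction

The spectrum of the TASEP generator on a ring of $L$ sites has diameter of order $L$. Its boundary displays $L$ spikes of size of order one. Prolhac [2] computed the limiting boundary by Bethe ansatz and, at half filling, the profile of the spikes. The relevant eigenstates were identified numerically.

Nakerst, Prosen and Haque [1] asked why the spikes occur. They derived them for a non-interacting version of the model, where the tips lie on a circle of radius
$$R=\frac{\sin(\pi N/L)}{\sin(\pi/L)} \tag{1}$$
for $N$ particles. They then followed the spikes to the interacting model through the clustering of Bethe roots. They also observed spikes for random graphs in which, as for TASEP, all cycle lengths are multiples of $L$. They concluded that the spiky boundary is a robust consequence of this cycle structure.

This paper examines how far that conclusion can be taken. We retain the cycle structure, the Markov property, and the generator itself up to an exponentially small error. The non-interacting generator on the ring is normal, so such an error has a negligible effect on its spectrum. For the interacting generator we obtain three results.

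First, we apply a weak random time change, which does not alter the law of the sequence of visited configurations. Theorem 1 identifies the convex hull of the new spectrum and shows that it is asymptotically the largest possible. The cycle structure is the main ingredient of the proof.

Second, Theorem 2 shows that on the ring this displacement is macroscopic. The eigenvalues of TASEP satisfy $|\operatorname{Im}E|\le R-cL$, while the time-changed process comes arbitrarily close to $R$ on the scale $L$.

Third, Theorem 3 constructs a generator exponentially close to TASEP, with all cycle lengths divisible by $L$, whose boundary has no spikes away from the origin. The cycle structure alone therefore does not protect the spikes, even in the immediate vicinity of TASEP.

Exponential sensitivity of non-normal matrices is a classical subject [3]. Its basic example is the perturbed Jordan block [4], whose mechanism we borrow in Theorem 3. Recent work discusses it for the skin effect [5] and for open quantum systems [6]. Closest to Theorem 1 is Varga's theorem [7] that every boundary point of the minimal Gershgorin set becomes an eigenvalue if the off-diagonal entries may be given arbitrary complex phases. Here its convex hull is reached by real, random and exponentially small changes of the rates. None of our proofs uses the Bethe ansatz.

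Sec. II introduces the generator and proves the upper bound. Sec. III treats the random time change, and Sec. IV compares it with the non-interacting model. Sec. V contains the construction without spikes, and Sec. VI concludes. Three technical estimates are proved in Appendices A–C.

## II. Generator matrix and Gershgorin sets

We write $\|\cdot\|$ for the Euclidean operator norm, $\|\cdot\|_1$ for the largest absolute column sum, $\operatorname{spr}$ for the spectral radius, and $d_H$ for the Hausdorff distance. We set $\operatorname{Re}_\varphi z=\operatorname{Re}(e^{-i\varphi}z)$. Functions of the configuration are identified with diagonal matrices. Positive constants $c,C$ do not depend on $L$ and may change from line to line.

### A. Layers

The generator is
$$H=H_0-K,$$
where $H_0(y,x)$ is the rate of the transition $x\to y$ and $K(x)=\sum_yH_0(y,x)$ is the exit rate. On the ring, $K$ counts the particles followed by an empty site. The family studied in [1] is $H_U=H_0-UK$.

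In this section and the next, $H$ is any finite irreducible generator with the following properties, for a constant $C_0$.

- **(C1)** There is a function $P$ with values in $\mathbb Z_L$ that increases by one in every transition. We call $P(x)$ the layer of $x$.
- **(C2)** $K\le L$, and $K$ takes at most $C_0L$ values.
- **(C3)** $K$ changes by at most $C_0$ in every transition.

Property (C1) says that all cycle lengths are divisible by $L$. TASEP on a ring of $L$ sites has all three properties, with $P$ the sum of the particle positions [2]. For large $L$, so does the open TASEP on $L-1$ sites with fixed positive entry and exit rates.

### B. The minimal Gershgorin set

Let $\nu(z)$ be the Perron eigenvalue of $H_0-|z+K|$, that is, its eigenvalue of largest real part. The minimal Gershgorin set [7] and its support function are
$$\mathcal G=\{z\in\mathbb C:\nu(z)\ge0\},\qquad h(\varphi)=\max_{z\in\mathcal G}\operatorname{Re}_\varphi z .$$
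The set $\mathcal G$ is compact, contains every point $-K(x)$, and lies in $|z|\le2L$.

**Lemma 1.** *Multiply each transition rate of $H$ by a factor in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le1/2$. Every eigenvalue $E$ of the resulting generator satisfies $\operatorname{Re}_\varphi E\le h(\varphi)+8L\sqrt\varepsilon$ for all $\varphi$.*

*Proof.* We have $|E|\le4L$. Taking absolute values in the equation for an eigenvector $v$ gives
$$(1+\varepsilon)H_0|v|\ge(|E+K|-\varepsilon L)|v|.$$
Since $|E+K|\le5L$, it follows that $H_0|v|\ge(|E+K|-6\varepsilon L)|v|$. Hence $\nu(E)\ge-6\varepsilon L$.

Let $0<s<\operatorname{Re}_\varphi E-h(\varphi)$ and $E'=E-se^{i\varphi}$. Then $\nu(E')<0$. Since $\operatorname{Re}_\varphi(E+K)\ge s$, we have $|E+K|^2-|E'+K|^2\ge s^2$, and so $|E+K|-|E'+K|\ge s^2/(10L)$. Therefore $\nu(E)<-s^2/(10L)$, which gives $s^2<60\varepsilon L^2$. ∎

## III. A random time change

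This section shows that a simple random perturbation attains the bound of Lemma 1. Sec. III A states the result and reduces it to complex time changes, which are analyzed in Sec. III B.

### A. Convex hull of the spectrum

Attach a variable $\xi(p,k)$ to each value $(p,k)$ of the pair $(P,K)$. There are $d\le C_0L^2$ such variables. Define
$$H_\xi=H\,\bigl(1+\varepsilon\,\xi(P,K)\bigr). \tag{2}$$
For $\xi\in[-1,1]^d$ this is a Markov generator with the same graph and the same jump probabilities as $H$. Only the mean holding times change.

**Theorem 1.** *For every $C_0$ and $\delta\in(0,1]$ there are $\eta,C,L_0>0$ with the following property. Let $H$ satisfy (C1)–(C3) with $L\ge L_0$, let $e^{-\eta L}\le\varepsilon\le1/2$, and let $\xi$ be uniform on $[-1,1]^d$. Then*
$$\mathbb P\Bigl[d_H\bigl(\operatorname{conv}\operatorname{spec}H_\xi,\ \operatorname{conv}\mathcal G\bigr)>\delta L\Bigr]\le CL^2\varepsilon^{\delta/12}.$$

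Fix a direction $\varphi$. For complex $\zeta\in\mathbb C^d$ put
$$\sigma(\zeta)=\max_{E\in\operatorname{spec}H_\zeta}\operatorname{Re}_\varphi E,\qquad \sigma^*=\max_{\|\zeta\|_\infty\le1}\sigma(\zeta).$$
Both are non-negative, because $\det H_\zeta=0$. The theorem follows from two lemmas.

**Lemma 2.** *For $0<\varepsilon\le1/2$ and $\delta>0$, we have $\mathbb P[\sigma(\xi)\le\sigma^*-\delta L]\le64\,d\,\varepsilon^{\delta/4}$.*

**Lemma 3.** *For every $C_0$ and $\delta\in(0,1]$ there are $\eta,L_0>0$ such that $\sigma^*\ge h(\varphi)-\delta L$ for all $\varphi$, whenever $L\ge L_0$ and $e^{-\eta L}\le\varepsilon\le1/2$.*

Lemma 2 is proved in Appendix A.

*Proof of Theorem 1.* The Hausdorff distance between compact convex sets is the largest difference of their support functions. Apply both lemmas, with $\delta/3$ in place of $\delta$, on a grid of directions of mesh $\delta/18$. As functions of $\varphi$, the quantities $\sigma(\xi)$ and $h$ have Lipschitz constants $4L$ and $2L$. Hence $\sigma(\xi)\ge h-\delta L$ in every direction, outside an event of the stated probability.

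Lemma 1 gives $\sigma(\xi)\le h+\delta L$ if $8\sqrt\varepsilon\le\delta$. For larger $\varepsilon$ the stated bound exceeds one when $L$ is large. ∎

### B. Complex time changes

We now prove Lemma 3. In the resolvent of $H$, a path has weight proportional to $\prod_i(z+K(x_i))^{-1}$. The set $\mathcal G$ describes the same sum over paths with all phases removed. Since $K/L$ varies slowly along a path, most of the phase can be canceled by acting on a bounded number of layers. Each such action costs a factor of order $\varepsilon$, while the gain is exponential in $L$.

We use Vesentini's theorem [8]: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to the matrix exponential, it shows that $\max\operatorname{Re}_\varphi\operatorname{spec}$ is subharmonic too.

Choose constants in the following order:
$$g=\frac{\delta}{60},\qquad\gamma=\frac{g\delta}{8},\qquad f=\frac{\gamma\delta}{60}.$$
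Take an integer $q$ so large that $s=4C_0/(q\delta)$ satisfies $4s<fg$. Set $\eta=g/(5q)$ and $\kappa=\delta\varepsilon/30$.

Suppose, for a contradiction, that some $z_0\in\mathcal G$ has $\operatorname{Re}_\varphi z_0>\sigma^*+\delta L$.

**Step 1: changing the hopping term alone.** Let $b=b(P,K)$ be complex with $|b|\le3\kappa$. We claim that
$$\max\operatorname{Re}_\varphi\operatorname{spec}\bigl(H_0(1+b)-K\bigr)\le\sigma^*+\delta L/4. \tag{3}$$
An eigenvalue $z$ violating this has $|z|>\delta L/4$. Define $r=(1+b)z/(z-bK)$, which is a function of $(P,K)$. Then
$$|r-1|=\frac{|b|\,|z+K|}{|z-bK|}\le\frac{10|b|}{\delta}\le\varepsilon,\qquad \frac zr+K=\frac{z+K}{1+b}.$$
The second identity gives
$$z-Hr=\bigl(z+K-H_0(1+b)\bigr)\frac r{1+b}.$$
Thus $z$ is an eigenvalue of some $H_\zeta$ with $\|\zeta\|_\infty\le1$, contrary to the definition of $\sigma^*$.

**Step 2: one turn through the layers.** Let $|b|\le\kappa$. In $H_0(1+b)-K$, multiply the transitions out of layer $0$ by $w\in\mathbb C$. Let $F(w)$ be the largest $\operatorname{Re}_\varphi$ of an eigenvalue of this matrix. The function $F$ is subharmonic.

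For $|w-1|\le\kappa$, Eq. (3) gives $F(w)\le\sigma^*+\delta L/4$. For $w\ne0$, property (C1) makes the matrix similar to $w^{1/L}H_0(1+b)-K$. Hence $F(w)\le7L$ for $|w-1|\le e^L$. The three-circles theorem now gives, for $|w-1|\le2e^{gL}$ and large $L$,
$$F(w)\le\sigma^*+\frac{\delta L}4+7gL+7\log\frac2\kappa\le\sigma^*+\frac{\delta L}2. \tag{4}$$
At $w=0$ the eigenvalues are the numbers $-K(x)$. In particular,
$$\operatorname{Re}_\varphi\bigl(z_0+K(x)\bigr)\ge\delta L/2\quad\text{for all }x. \tag{5}$$

Let $M_b(z)$ be the restriction of $\bigl[H_0(1+b)(z+K)^{-1}\bigr]^L$ to layer $0$. The characteristic polynomial of the matrix defining $F(w)$ is
$$\det\bigl(1-wM_b(z)\bigr)\prod_x(z+K(x)).$$
By Eq. (4), it does not vanish when $|w|\le e^{gL}$ and $z$ lies in the disc $\Delta=\{|z-z_0|\le\gamma L\}$. Therefore
$$\operatorname{spr}M_b(z)\le e^{-gL}\qquad(z\in\Delta,\ |b|\le\kappa). \tag{6}$$

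**Step 3: canceling the phases.** Call the layers $p_j=\lfloor jL/q\rfloor$, $0\le j<q$, checkpoints. Put $p_q=L$ and $n_j=p_{j+1}-p_j$. Fix $z\in\Delta$. By Eq. (5), $|z+K|\le e^{g/4}|z_0+K|$. For $|\theta|=1$ we may therefore choose
$$b(p_j,K)=\kappa\theta\left(e^{-g/4}\frac{z+K}{|z_0+K|}\right)^{n_j},$$
with $b=0$ on all other layers.

Then $M_b(z)$ is a polynomial in $\theta$ of degree at most $q$. Its coefficient of $\theta^q$ is $\kappa^qe^{-gL/4}J(z)$, where
$$J(z)(x_L,x_0)=\sum_{x_1,\dots,x_{L-1}}\ \prod_{i=0}^{L-1}\frac{H_0(x_{i+1},x_i)}{|z_0+\widehat K_i|}\,\frac{z+\widehat K_i}{z+K_i}. \tag{7}$$
Here $K_i=K(x_i)$, and $\widehat K_i=K_{p_j}$ for $p_j\le i<p_{j+1}$.

Apply the maximum principle to $\operatorname{spr}(\theta^{-q}M_b(z))$, as a function of $1/\theta$ in the unit disc. By Eq. (6), we get $\kappa^qe^{-gL/4}\operatorname{spr}J(z)\le e^{-gL}$. For large $L$ we have $\kappa^{-q}\le e^{gL/4}$, so
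$$\chi(z):=\frac1L\log\operatorname{spr}J(z)\le-\frac g2\qquad(z\in\Delta). \tag{8}$$

**Step 4: the remaining phases.** Let $\Gamma$ be the circle of radius $18L/\delta$ centered at $z_0-(18L/\delta)e^{i\varphi}$. It passes through $z_0$, and at least a fraction $f$ of it lies in $\Delta$. By Eq. (5) and $|z_0+K|\le3L$, all points $-K(x)$ lie inside $\Gamma$, at distance at least $\delta L/4$ from it.

Thus $J$ is holomorphic on and outside $\Gamma$, including at infinity. At infinity the last factor in Eq. (7) equals one. By (C3), $|K_i-\widehat K_i|\le C_0L/q$. Hence $|J(z)|\le(1+s)^LJ(\infty)$ entrywise on $\Gamma$, and
$$\chi(z)\le\chi(\infty)+s\qquad(z\in\Gamma).$$

In the same way, $J(\infty)$ dominates $(1+s)^{-L}T^L$ on layer $0$, where $T=H_0|z_0+K|^{-1}$. Since $\nu(z_0)\ge0$, the Perron vector $v$ of $H_0-|z_0+K|$ satisfies $H_0v\ge|z_0+K|v$. This gives $\operatorname{spr}T\ge1$. The restrictions of $T^L$ to the different layers have the same nonzero spectrum, so $\chi(\infty)\ge-s$.

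The sub-mean inequality at infinity and Eq. (8) yield
$$\chi(\infty)\le(1-f)\bigl(\chi(\infty)+s\bigr)-fg/2.$$
Together with $\chi(\infty)\ge-s$, this implies $fg\le4s$. That contradicts the choice of $q$ and proves Lemma 3. ∎

## IV. Comparison with the non-interacting TASEP

From now on we consider the ring. By particle-hole symmetry we take $N\le L/2$, and we assume $N/L\to\rho>0$. This section shows that the set in Theorem 1 is macroscopically larger than the convex hull of the TASEP spectrum.

**Theorem 2.** *For TASEP on the ring with $N/L\to\rho\in(0,1/2]$, the following hold.*

*(a) For large $L$, $\;R-4\sqrt L\le\max_{z\in\mathcal G}\operatorname{Im}z\le R$.*

*(b) There are $c,\eta_0>0$, depending only on $\rho$, such that for each $\eta\in(0,\eta_0]$ and all large $L$, every eigenvalue $E$ of every matrix $H'$ with $\|H'-H\|\le e^{-\eta L}$ satisfies*
$$|\operatorname{Im}E|\le R-c\eta L .$$

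Part (b) applies in particular to $H$ itself. It also shows that the range of $\varepsilon$ in Theorem 1 is optimal.

**Corollary.** *In the setting of Theorem 2, let $\varepsilon=\varepsilon_L$ decay faster than every power of $L$. Then $L^{-1}d_H(\operatorname{conv}\operatorname{spec}H_\xi,\operatorname{conv}\mathcal G)\to0$ in probability if and only if $\log(1/\varepsilon)=o(L)$.*

*Proof.* Sufficiency is Theorem 1. If the condition fails, then $\|H_\xi-H\|\le\varepsilon L\le e^{-\eta L}$ along a subsequence, for some $\eta\in(0,\eta_0]$. Parts (a) and (b) then keep the distance of order $L$. ∎

### A. Free fermions

As in [1], the Jordan–Wigner transformation gives $H_0=\sum_ke^{ik}\hat n_k$, where $e^{ikL}=(-1)^{N+1}$. Thus $H_0$ is normal, and its Perron eigenvalue is $R$. Write $H_0=S+iB$ with commuting Hermitian matrices $S$ and $B$.

Let $\psi$ be a Slater determinant of plane waves. The operator $K=N-\sum_jn_jn_{j+1}$ conserves momentum. Apart from $\psi$ itself, it therefore connects $\psi$ only to states in which two occupied modes $k_1,k_2$ are replaced by empty modes $k_3,k_4$, with $k_1+k_2\equiv k_3+k_4\pmod{2\pi}$. The matrix element has modulus
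$$\frac2L\bigl|\cos(k_1-k_3)-\cos(k_1-k_4)\bigr|. \tag{9}$$
There are at most $L^3$ such states, so the variance of $K$ in $\psi$ is at most $16L$.

*Proof of Theorem 2(a).* Since $|z+K|\ge|\operatorname{Im}z|$, we have $\nu(z)\le R-|\operatorname{Im}z|$. This is the upper bound.

Let $\psi$ be the unit Perron vector of $H_0$. It is a Slater determinant, and by normality it is also the left Perron vector. The Perron eigenvalue is a convex function of the diagonal entries [9]. It therefore lies above its tangent:
$$\nu(z)\ge R-\langle\psi,|z+K|\psi\rangle.$$
At $z=-\langle\psi,K\psi\rangle+i(R-4\sqrt L)$ the right side is non-negative, by the variance bound. ∎

### B. The interaction lowers the largest frequency

We have $\operatorname{Im}H=B\le R$. To improve this bound we use a similarity transformation. Define the Hermitian matrices
$$Y=i[K,B],\qquad Z=[S-K,[K,B]].$$
Each is a sum of $L$ translates of a bounded local operator. The matrix $Y$ is real, and $\|Y\|\le L/2$.

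**Lemma 4.** *There are $c_1,t_0>0$, depending only on $\rho$, such that $B+tZ\le R-c_1tL$ for $0\le t\le t_0$ and large $L$.*

The proof is in Appendix B.

*Proof of Theorem 2(b).* Each commutator with $Y$ enlarges the support of a local operator by a bounded number of sites. The $n$-fold commutator of $Y$ with a local term of $H$ therefore has norm at most $C^nn!$. For small $t$ this gives
$$e^{-tY}He^{tY}=H+t[H,Y]+O(t^2L)$$
in norm. The imaginary part of this matrix is $B+tZ+O(t^2L)$, which is at most $R-c_1tL/2$ for small $t$.

Take $t=\eta/2$. Then $\|e^{-tY}(H'-H)e^{tY}\|\le e^{-\eta L/2}$. Every eigenvalue of $H'$ lies in the numerical range of $e^{-tY}H'e^{tY}$, which gives the upper bound on $\operatorname{Im}E$. The lower bound follows because $e^{-tY}He^{tY}$ is real, so its numerical range is symmetric about the real axis. ∎

## V. A spectral boundary without spikes

We now allow new transitions, provided that each leads from one layer to the next. This is the class of graphs to which the cycle argument of [1] applies. Secs. V A and V B give the construction, and Sec. V C locates the eigenvalues.

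Write $D_k=\{|z+k|\le k\}$ and $a=(R+N)/2$. Since $\sin\pi\rho<\pi\rho$, the difference $N-a$ is of order $L$.

**Theorem 3.** *Consider TASEP on the ring with $N\le L/2$ and $N/L\to\rho>0$. Fix an integer $p\ge1$ and a number $\delta>0$ that is sufficiently small in terms of $\rho$. Let $\Omega=\{|z+a|\ge a+\delta L\}$. There is $c>0$ such that, for all large $L$, there exist a Markov generator $H'$ on the same configurations and a compact convex set $\mathcal C$ with these properties.*

1. *$\|H'-H\|_1\le e^{-cL}$, all TASEP transitions keep rate one, and every cycle length of $H'$ is divisible by $L$.*
2. *The boundary $\partial\mathcal C$ is an analytic curve with curvature between $1/(2N)$ and $2/N$, and $d_H(\mathcal C,D_N)\le\delta L$.*
3. *Every eigenvalue of $H'$ in $\Omega$ is within $L^{-p}$ of $\mathcal C$. Every point of $\mathcal C\cap\Omega$ is within $L^{-p}$ of an eigenvalue of $H'$.*

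The discs $D_a\subset D_N$ touch only at the origin. Outside a neighborhood of the origin of radius $O(\sqrt\delta\,L)$, the curve $\partial\mathcal C$ therefore lies in $\Omega$, and the complement of $\Omega$ lies in $\mathcal C$. There the outer boundary of the spectrum follows $\partial\mathcal C$ to accuracy $L^{-p}$, whereas the spikes of [1] have size of order one.

The disc $D_N$ is optimal. By Gershgorin's theorem, every generator within $o(1)$ of $H$ in $\|\cdot\|_1$ has its spectrum in $D_{N+o(1)}$.

### A. Added transitions

Put $m=\lfloor\delta L/10\rfloor$, and take $\delta$ so small that $m\le R/100$. Set $n=N-m$ and $r_0=N-4m$. A *channel* is a pair $(r,i)$, where $r\in(0,r_0]$ is a multiple of $L^{-p-1}$ and $i\in\mathbb Z_{L^{p+1}}$. There are at most $L^{2p+3}$ channels.

Each channel has a *source* configuration, written from site $1$ to site $L$ as
$$x_{r,i}=0^{\ell}\;\mathsf u\;\mathsf v\;(10)^n\;1^{\ell'} .$$

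- The word $\mathsf u$ consists of $\lceil(2p+3)\log_2L\rceil$ blocks, each equal to $100010$ or $010100$. Different channels receive different words. The sum of the particle positions in $\mathsf u$ is the same for all channels.
- The word $\mathsf v$ is an arrangement of $\lceil\sqrt L\rceil$ blocks $10$ and equally many blocks $0$. Its position sum can take at least $L$ consecutive values. We choose it so that $P(x_{r,i})=i(m+1)$ modulo $L$.
- The lengths $\ell,\ell'$ are fixed by requiring $L$ sites and $N$ particles. They do not depend on the channel, and both are at least $m-O(\sqrt L)$.

All sources have the same exit rate $k$, and $N-m\le k\le N$ for large $L$.

Choose $m$ of the $n$ particles in the block $(10)^n$, no two of them consecutive, and advance each by one site. The resulting configurations are the *targets* of the channel. Every such jump lowers $K$ by exactly one, and the jumps can occur in any order. The number of these paths from a source to its targets is
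$$c_m=m!\binom{n-m+1}{m}\ge(N-3m)^m .$$

We obtain $H'=H+W$ by adding a transition from every target of $(r,i)$ to the source $x_{r,i+1}$, with rate
$$\varepsilon_r=\frac{r^{m+1}}{c_m}\le L\left(\frac{N-4m}{N-3m}\right)^m .$$
The matrix $W$ includes the corresponding diagonal entries $-\varepsilon_r$. The rates are exponentially small, and each new transition raises $P$ by one. This proves property 1.

### B. The boundary curve

Define
$$Q(z)=\prod_{j=0}^m(z+k-j),\qquad\mathcal C=\{z:|Q(z)|\le r_0^{m+1}\}.$$
The zeros of $Q$ are within $2m$ of $-N$. Hence $\mathcal C$ contains the disc $|z+N|\le N-6m$ and is contained in $D_N$.

On the annulus $\mathcal A=\{0.9R\le|z+N|\le5L\}$, a local branch $\Phi$ of $\log Q$ satisfies
$$\Phi'=\frac{m+1}{z+N}(1+\theta_1),\qquad-\Phi''=\frac{m+1}{(z+N)^2}(1+\theta_2), \tag{10}$$
with $|\theta_1|\le1/40$ and $|\theta_2|\le1/20$. Thus $\log|Q|$ increases along rays from $-N$ in $\mathcal A$, at a rate bounded below independently of $L$. It follows that $\partial\mathcal C\subset\mathcal A$ is a single analytic curve. Its curvature is $|\Phi'|\operatorname{Re}(-\Phi''/\Phi'^2)$, which lies between $1/(2N)$ and $2/N$. This proves convexity and property 2.

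### C. Location of the eigenvalues

Let $G(z)=(z-H)^{-1}$. On the set of sources and targets, define $G_0(z)$ as follows. Its diagonal is $(z+K)^{-1}$. Its entry from a source to each target of the same channel is $m!/Q(z)$. All other entries vanish.

**Lemma 5.** *The spectrum of $H$ lies in $D_a$. For large $L$ and $|z+a|\ge a+\delta L/2$, every entry of $G(z)-G_0(z)$ on the set of sources and targets has modulus at most $e^{-2L}$.*

The proof is in Appendix C.

Outside $D_a$, the eigenvalues of $H'$ are the zeros of $\det(1-GW)$. Only the target columns of $W$ are nonzero, so this determinant can be restricted to the targets. On that space, Lemma 5 gives
$$\|GW-G_0W\|\le2^Le^{-2L}\le e^{-L}. \tag{11}$$

The matrix $1-G_0W$ splits into one block for each $r$. That block is
$$d_r(z)\bigl(1-u_r(z)\Sigma\bigr),\qquad d_r=1+\frac{\varepsilon_r}{z+k-m},\qquad u_r=\frac{r^{m+1}}{d_rQ}.$$
Here $\Sigma$ averages over the targets of $(r,i)$ and moves the result to those of $(r,i+1)$. It is normal, and its nonzero eigenvalues are the roots of unity $\omega^{L^{p+1}}=1$. The smallest singular value of $1-G_0W$ is therefore at least
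$$\frac12\min\Bigl\{1,\ \min_{r,\omega}|1-\omega u_r(z)|\Bigr\}. \tag{12}$$

All eigenvalues of $H'$ satisfy $|z|\le3L$. The unit neighborhood of $\Omega\cap\{|z|\le3L\}$ lies well inside $\mathcal A$, because $|z+N|\ge R+\delta L$ on $\Omega$. In this neighborhood $d_r-1$ is exponentially small.

**No eigenvalues outside.** Let $z\in\Omega$, with $|z|\le3L$, be further than $L^{-p}$ from $\mathcal C$. The radial growth of $\log|Q|$ gives $|u_r(z)|\le1-cL^{-p}$ for every $r$. By Eqs. (11) and (12), $z$ is not an eigenvalue.

**Eigenvalues everywhere inside.** Let $\mathcal Z$ be the set of zeros of all the functions $1-\omega u_r$. It has at most $L^{2p+4}$ elements. By Eq. (10), the derivative of $\log u_r$ has modulus between two positive constants, and its second derivative is $O(1/L)$. In the above neighborhood the inverse function theorem therefore gives
$$|1-\omega u_r(z)|\le1/L\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal Z)\le C\,|1-\omega u_r(z)|. \tag{13}$$

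Let $z\in\mathcal C\cap\Omega$. Then $|Q(z)|^{1/(m+1)}\in[0.9R,r_0]$. Choose the nearest admissible $r$, and then the best $\omega$. This gives $|1-\omega u_r(z)|\le CL^{-p-1}$, so $\mathcal Z$ has a point at distance less than $L^{-p}/2$ from $z$.

By counting, some circle about $z$ with radius in $[L^{-p}/2,L^{-p}]$ stays at distance at least $L^{-3p-5}$ from $\mathcal Z$. On that circle, Eq. (13) shows that the quantity (12) is at least $L^{-3p-6}$. By Eq. (11), no matrix on the segment from $1-G_0W$ to $1-GW$ is singular there. The two determinants thus have the same number of zeros inside the circle. This number is positive, which proves property 3 and completes the proof of Theorem 3. ∎

## VI. Conclusion and Discussion

We have found two sharp limits for the spectrum of TASEP under perturbations of size $e^{-\eta L}$ with small $\eta$. If the graph is kept, the convex hull of the spectrum can reach that of the minimal Gershgorin set, and a random time change reaches it. If transitions between consecutive layers may be added on the ring, the spectrum can approach the full Gershgorin circle. Away from the origin, its boundary can then be free of spikes.

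These results do not contradict the observations of [1] on $H$ itself or on their random graphs. They show that a stability theorem for the spikes must assume more than the cycle structure and the smallness of the perturbation. Locality is the natural candidate, since both of our perturbations depend on the whole configuration.

Two questions remain open. Theorem 1 does not resolve distances of order one, so we do not know whether the spikes can be removed without adding transitions. Also, the inequality $|z+K|\ge\operatorname{Re}_\varphi z+K\cos\varphi$ shows that $h(\varphi)$ is at most the Perron eigenvalue of $H_U$ at $U=\cos\varphi$. Theorem 2(a) gives equality up to $O(\sqrt L)$ at $U=0$. Equality up to $o(L)$ in every direction would express the perturbed convex hull entirely through the family $H_U$ of [1].

## Appendix A: Real random and complex time changes

We prove Lemma 2. The Brudnyi–Ganzburg inequality [10] states the following. If $\Pi$ is a polynomial of degree at most $n$ on a convex body in $\mathbb R^d$, and $\mathcal E$ is a subset of relative measure $\mu>0$, then the maximum of $|\Pi|$ on the body is at most $(4d/\mu)^n\sup_{\mathcal E}|\Pi|$. Complex coefficients are allowed, as one sees by multiplying by a phase and taking the real part.

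To pass from the cube $[-1,1]^d$ to a point $\zeta$ of the unit polydisc, consider $\Pi((s\operatorname{Re}\zeta+t\operatorname{Im}\zeta)/2)$ for $s,t\in[-1,1]$. Bernstein's bound for polynomials outside an interval, applied at $s=2$ and $t=2i$, costs a factor $(2+\sqrt3)^n(2+\sqrt5)^n\le16^n$. Hence
$$|\Pi(\zeta)|\le(64d/\mu)^n\sup_{\mathcal E}|\Pi|\qquad(\|\zeta\|_\infty\le1). \tag{A1}$$

Let $\sigma_1=\sigma^*-\delta L$ and $\mathcal E=\{\xi\in[-1,1]^d:\sigma(\xi)\le\sigma_1\}$. Assume that $\mathcal E$ has probability $\mu>0$, so that $\sigma_1\ge0$. For $\tau>0$ consider the entire function
$$\Psi_\tau(\zeta)=\operatorname{tr}\exp(\tau e^{-i\varphi}H_\zeta).$$
Let $D$ be the number of configurations. For $\|\zeta\|_\infty\le1/\varepsilon$ we have $\|H_\zeta\|_1\le4L$, and thus $|\Psi_\tau|\le De^{4L\tau}$.

Let $\Pi$ be the Taylor polynomial of $\Psi_\tau$ of degree $n=\lfloor4L\tau/\log(1/\varepsilon)\rfloor$. Cauchy's estimate for the homogeneous terms gives, on the unit polydisc,
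$$|\Psi_\tau-\Pi|\le2De^{4L\tau}\varepsilon^{n+1}\le2D.$$
Hence $|\Pi|\le3De^{\sigma_1\tau}$ on $\mathcal E$. By Eq. (A1),
$$|\Psi_\tau(\zeta)|\le5De^{\sigma_1\tau}(64d/\mu)^n\qquad(\|\zeta\|_\infty\le1).$$

The Laplace transform of $\tau\mapsto\Psi_\tau(\zeta)$ has a pole at every eigenvalue of $e^{-i\varphi}H_\zeta$. Its upper exponential growth rate is therefore $\sigma(\zeta)$. It follows that
$$\sigma^*\le\sigma_1+4L\,\frac{\log(64d/\mu)}{\log(1/\varepsilon)},$$
which is equivalent to $\mu\le64d\,\varepsilon^{\delta/4}$. ∎

## Appendix B: States near the Fermi sea

We prove Lemma 4. Let $\psi_0$ be the Slater determinant occupying $N$ modes with the largest values of $\sin k$. It is an eigenvector of $S$, and it is an eigenvector of $B$ with the largest eigenvalue $R_B\le R$.

**The expectation in $\psi_0$.** The commutator with $S$ has zero expectation. The usual double-commutator sum rule then gives
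$$\langle\psi_0,Z\psi_0\rangle=-2\langle K\psi_0,(R_B-B)K\psi_0\rangle .$$
The inner product on the right is a sum of non-negative terms. Each is a squared matrix element (9) times an excitation energy.

The limiting Fermi sea is an arc of length $2\pi\rho$. There is a nonempty open set of triples $(k_1,k_2,k_3)$ with $k_1,k_2$ in its interior and with $k_3$ and $k_4=k_1+k_2-k_3$ outside its closure. To see this, choose both pairs symmetric about the center of the arc. The difference of cosines in Eq. (9) is analytic and not identically zero. On some smaller box, both its modulus and the excitation energy are therefore bounded below.

This box contributes at least $cL^3$ terms, each at least $c/L^2$. Thus, for some $c_0>0$,
$$\langle\psi_0,Z\psi_0\rangle\le-c_0L. \tag{B1}$$

**Nearby states.** Let $\psi$ be a unit vector with $N$ particles. Split the fermion at site $j$ as $c_j=a_j+b_j^\dagger$, where $a_j$ contains the modes outside the sea and $b_j^\dagger$ those inside. The mean number of particle and hole excitations is
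$$n(\psi)=\sum_j\bigl(\|a_j\psi\|^2+\|b_j\psi\|^2\bigr).$$

Each local term of $Z$ is a polynomial of bounded degree, with bounded coefficients, in the fermions at nearby sites. Put it in normal order with respect to $a$ and $b$. The constant term is its expectation in $\psi_0$. Every other monomial ends with an annihilator or begins with a creator. Its expectation is thus bounded by $\|a_i\psi\|$ or $\|b_i\psi\|$ for a nearby site $i$. By the Cauchy–Schwarz inequality,
$$\bigl|\langle\psi,Z\psi\rangle-\langle\psi_0,Z\psi_0\rangle\bigr|\le C\sqrt{L\,n(\psi)}. \tag{B2}$$

Let $\mu_F$ be the Fermi level. Since the particle number is fixed, the deficit $e(\psi)=R_B-\langle\psi,B\psi\rangle$ is the sum of the excitation numbers weighted by $|\sin k-\mu_F|$. At most $C(\sqrt\lambda\,L+1)$ modes have $|\sin k-\mu_F|\le\lambda$. Hence
$$n(\psi)\le C(\sqrt\lambda\,L+1)+e(\psi)/\lambda .$$

Fix a sufficiently small $\lambda>0$. If $e(\psi)\le\lambda^{3/2}L$, then Eqs. (B1) and (B2) give $\langle\psi,Z\psi\rangle\le-c_0L/2$ for large $L$. Otherwise,
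$$\langle\psi,(B+tZ)\psi\rangle\le R_B-\lambda^{3/2}L+CtL.$$
In both cases the expectation of $B+tZ$ is at most $R-c_0tL/2$ when $t$ is small. ∎

## Appendix C: Paths around the ring

We prove Lemma 5.

**The numerical range.** On the ring, every configuration has equal in- and out-degree, so $S-K\le0$. Also $S+K\le R+N=2a$. For a unit vector $\psi$, with entrywise modulus $|\psi|$, taking a convex combination of these bounds gives
$$\operatorname{Re}_\varphi\langle\psi,H\psi\rangle\le\langle|\psi|,(S-K\cos\varphi)|\psi|\rangle\le a(1-\cos\varphi).$$
The right side is the support function of $D_a$. Hence the numerical range of $H$ lies in $D_a$, and $\|G(z)\|\le1/\operatorname{dist}(z,D_a)$.

**Direct paths.** Expand $G(z)=\sum_{j\ge0}(H+a)^j(z+a)^{-j-1}$. An entry of $(H+a)^j$ is a sum over words of $j$ letters. Each letter is either a jump across one of the $L$ bonds, with weight one, or a pause, with weight $a-K$ of modulus at most $L$.

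Consider a path whose two endpoints are sources or targets. Call it *direct* if no particle jumps from site $L$ to site $1$. Along a direct path all particle positions are non-decreasing. The particles in $\mathsf u$ have the same position sum at both ends, so they do not move. Both ends therefore belong to the same channel.

A direct path with at least one jump must then lead from the source to a target, by one of the $m!$ orderings in Sec. V A. Summing over pauses gives a factor $(z+K)^{-1}$ for each visited configuration. The direct paths thus contribute exactly $G_0$.

**Other paths.** Sites $1,\dots,\ell$ are empty at both ends of the path. A particle entering site $1$ must therefore cross the next $\ell$ bonds in order. The word contains these $\ell$ jumps as a subsequence. Consequently, the coefficient $g_j$ of $(z+a)^{-j-1}$ in an entry of $G-G_0$ satisfies
$$|g_j|\le\binom j\ell(2L)^{j-\ell}. \tag{C1}$$

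On $|z+a|\ge a+\delta L/4$, all entries of $G$ and $G_0$ have modulus at most one for large $L$. For $G_0$ we use $|z+K|\ge\delta L/4\ge m$. Cauchy's estimate then gives
$$|g_j|\le2(a+\delta L/4)^{j+1}. \tag{C2}$$

Now let $|z+a|\ge a+\delta L/2$. By Eq. (C2), there is a constant $\tau$ such that the terms with $j>\tau L$ contribute at most $e^{-3L}$. By Eq. (C1), the remaining terms contribute at most $C^LL^{-\ell}$. Since $\ell\ge m/2$ is of order $L$, this is also at most $e^{-3L}$ for large $L$. ∎
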